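# The price of the cross-covariances in conditional quantile estimation for associated data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The known rates for kernel conditional quantile estimators under association assume that the covariances between covariates and responses at different times decay. We find the optimal rates when exponential decay is required of the autocovariances only. For $d$ covariates, under second-order smoothness and positivity conditions, the minimax rate is $(\log N/N)^{1/(d+2)}$ in uniform norm and $N^{-1/(d+2)}$ at a point. These are the rates for independent data in dimension $2d$, and the double kernel estimator attains them. The lower bounds hold even if the covariates form an iid sequence and the responses form an iid sequence.

**KEYWORDS.** Association, conditional quantile, cross-covariance, kernel estimator, minimax lower bound.

## Introduction

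With $N$ independent observations and $d$ covariates, the benchmark for estimating a twice differentiable regression or quantile surface in uniform norm is the rate $(\log N/N)^{2/(d+4)}$ of [STONE 1982]. Much of the literature on dependent data looks for conditions that preserve this rate.

We consider association, in the sense of [ESARY et al. 1967]. A family of random variables is *associated* if any two bounded nondecreasing functions of finitely many of them have nonnegative covariance. For such variables, conditions on covariances replace mixing conditions. See [NEWMAN 1984] and [BULINSKI and SHASHKIN 2007], and for kernel estimation [BAGAI and PRAKASA RAO 1995] and [MASRY 2002].

Let $(\mathbf X_i,Y_i)\in\mathbb R^d\times\mathbb R$ be strictly stationary and associated. For the double kernel estimator of the conditional quantile, [ADJOUDJ and TATACHAK] state the almost sure uniform rate

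$$\sqrt{\frac{\log N}{Nh_K^d}}+h_K^2+h_H^2,\tag{1}$$

which gives the benchmark for suitable bandwidths. Their dependence assumption (H4) is the exponential decay in $|i-j|$ of

$$\eta_{ij}=\sum_{k,\ell}\operatorname{cov}(X_i^k,X_j^\ell)+2\sum_k\operatorname{cov}(X_i^k,Y_j)+\operatorname{cov}(Y_i,Y_j).\tag{2}$$

We ask whether the middle term of (2) can be deleted, so that the assumption could be checked on each series separately. There is reason to hope so. If the two outer terms decay exponentially, the Cauchy–Schwarz inequality gives $\sum_{i,j\le N}\operatorname{cov}(X_i^k,Y_j)=O(N)$. The cross-covariances are nonnegative, so they are automatically summable.

The answer is negative, and we determine the exact cost: $d$ must be replaced by $2d$. Under smoothness and positivity conditions, (1) holds with $h_K^{2d}$ in place of $h_K^d$, and no estimator improves on the resulting rate. The lower bound holds even when $(\mathbf X_i)$ is iid and $(Y_i)$ is iid, so that both outer terms of (2) vanish for $i\ne j$.

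As far as we know, earlier rates for associated vectors all restrict the whole lagged covariance matrix. The same is true, with weak dependence coefficients of the joint process in place of covariances, of the polynomial-decay results of [RAGACHE and WINTENBERGER 2006]. We know of no earlier lower bound in the present setting.

The main difficulty is to construct the examples. Associated sequences are usually obtained as nondecreasing functions of independent variables, and we show that such sequences cannot give our pointwise lower bound when both series are iid. That associated laws without such a representation exist was proved by [KAHN 2022], and strengthened by [GLADKOV 2024], using the fixed points of a random permutation. Our construction is different. It uses the Gaussian interpolation behind the theorem of [PITT 1982], with the positive orthant replaced by a cone that contains non-monotone directions.

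Section 1 defines the estimators and Section 2 states the results. Section 3 describes the data model used for the lower bounds. Section 4 contains the proofs.

## 1. Notation and estimates

Throughout, $Z_i=(\mathbf X_i,Y_i)$ is a strictly stationary, square integrable, associated sequence. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$. Let $F$ and $f$ be the distribution function (df) and the density of $Z_1$, and let $v$ be the density of $\mathbf X_1$. For fixed $p\in(0,1)$, put

$$F_1(\mathbf x,y)=\int_{-\infty}^yf(\mathbf x,t)\,dt,\qquad F(y|\mathbf x)=\frac{F_1(\mathbf x,y)}{v(\mathbf x)},\qquad q_p(\mathbf x)=\inf\{y:F(y|\mathbf x)\ge p\}.$$

Given a kernel $K$, a df $H$ and bandwidths $h_K,h_H$, let $K_d(\mathbf u)=\prod_kK(u^k)$ and

$$v_N(\mathbf x)=\frac1{Nh_K^d}\sum_{i=1}^NK_d\Big(\frac{\mathbf x-\mathbf X_i}{h_K}\Big),\qquad F_{1,N}(\mathbf x,y)=\frac1{Nh_K^d}\sum_{i=1}^NK_d\Big(\frac{\mathbf x-\mathbf X_i}{h_K}\Big)H\Big(\frac{y-Y_i}{h_H}\Big).$$

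The double kernel estimators are

$$F_N(y|\mathbf x)=\frac{F_{1,N}(\mathbf x,y)}{v_N(\mathbf x)},\qquad q_{p,N}(\mathbf x)=\inf\{y:F_N(y|\mathbf x)\ge p\},$$

with $0/0=0$. The empirical df of $Z_1,\dots,Z_N$ is $\mathbb F_N$.

For a function $g$, we write $|g|_j$ for the largest sup norm of its partial derivatives of orders $0,\dots,j$, and $\bar g(\mathbf x,y)=\int_{-\infty}^yg(\mathbf x,t)\,dt$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $N$, nor on the particular law within the class considered.

## 2. Main results

Fix a compact set $\Omega_0\subset\mathbb R^d$ and positive constants $L,\gamma,\tau_0,\tau$.

### 2.1. Assumptions

**(A1)** $K$ is a right-continuous probability density of bounded variation, and $H$ is a continuous df. Both laws have mean zero and finite variance.

**(A2)** $h_K\to0$, $h_H\to0$ and $Nh_K^{2d}/\log N\to\infty$.

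**(A3)** For $i\ne j$,
$$\sum_k\operatorname{cov}(X_i^k,X_j^k)+\operatorname{cov}(Y_i,Y_j)\le\tau_0e^{-\tau|i-j|}.$$

**(A4)** Each coordinate of $Z_1$ has a density bounded by $L$. The functions $v$ and $F_1$ are $C^2$, with $|v|_2\le L$ and $|F_1|_2\le L$.

**(A5)** For $\mathbf x\in\Omega_0$ we have $v(\mathbf x)\ge\gamma$, and the conditional density satisfies $f(y|\mathbf x)\ge\gamma$ when $|y-q_p(\mathbf x)|\le\gamma$.

**(A6)** The density $f$ is $C^2$ and bounded by $L$. For $i\ne j$, the pairs $(Z_i,Z_j)$ and $(\mathbf X_i,\mathbf X_j)$ have densities bounded by $L$.

**(A7)** The vectors $\mathbf X_i$ are iid, and the variables $Y_i$ are iid.

Let $\mathscr P$ be the class of laws of stationary associated sequences satisfying (A3)–(A5). Let $\mathscr P_0\subset\mathscr P$ be the subclass that also satisfies (A6) and (A7).

#### 2.1.1. Comments on the assumptions

The upper bounds hold on $\mathscr P$ and the lower bounds on the smaller class $\mathscr P_0$. Assumption (A3) involves no cross-covariance, and (A7) makes its left side zero. Every law in $\mathscr P_0$ satisfies conditions (H5)–(H8) of [ADJOUDJ and TATACHAK], and satisfies (H4) once the middle term of (2) is removed.

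Assumption (A1) covers the Gaussian kernel and all centered, compactly supported Lipschitz densities. Assumption (A4) places the uniform smoothness bound on $F_1$, which governs the bias. Assumption (A6) does not bound the second derivatives of $f$ uniformly over the class. They are uniformly bounded in the examples for Theorems 2(ii) and 3, but not in those for Theorem 2(i) and (iii).

### 2.2. Strong uniform consistency

**PROPOSITION 1.** *Under (A3) and (A4), for $N\ge2$,*

$$\sup_z\mathbb E|\mathbb F_N(z)-F(z)|^2\le\frac CN,\qquad\mathbb P\Big(\sup_z|\mathbb F_N(z)-F(z)|>C\sqrt{\frac{\log N}N}\Big)\le\frac C{N^2}.$$

**THEOREM 1.** *Assume (A1) and (A3)–(A5).*

*(i) Assume also (A2), and put $\epsilon_N=\sqrt{\log N/(Nh_K^{2d})}+h_K^2+h_H^2$. For large $N$, with probability at least $1-CN^{-2}$,*

$$\sup_{\mathbf x\in\Omega_0}\sup_{y\in\mathbb R}|F_N(y|\mathbf x)-F(y|\mathbf x)|+\sup_{\mathbf x\in\Omega_0}|q_{p,N}(\mathbf x)-q_p(\mathbf x)|\le C\epsilon_N.$$

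*In particular, both errors are $O(\epsilon_N)$ almost surely.*

*(ii) For any bandwidths, $\mathbf x\in\Omega_0$ and $0<\delta\le\gamma$,*

$$\mathbb P\big(|q_{p,N}(\mathbf x)-q_p(\mathbf x)|>\delta\big)\le\frac C{\delta^2}\Big(\frac1{Nh_K^{2d}}+h_K^4+h_H^4\Big).$$

### 2.3. Lower bounds

In Theorems 2 and 3 and Corollary 1, $\mathbf x_0$ is an interior point of $\Omega_0$. We take $L$ large enough and $\gamma$ small enough, in terms of $d,p,\Omega_0,\mathbf x_0$ only. An estimator is any measurable function of $Z_1,\dots,Z_N$.

**THEOREM 2.** *There is $c>0$ such that, for all large $N$,*

$$\text{(i)}\quad\inf_{\hat q}\sup_{\mathbb P\in\mathscr P_0}\mathbb P\Big(\sup_{\mathbf x\in\Omega_0}|\hat q(\mathbf x)-q_p(\mathbf x)|\ge c\Big(\frac{\log N}N\Big)^{1/(d+2)}\Big)\ge\frac14,$$

$$\text{(ii)}\quad\inf_{\hat q}\sup_{\mathbb P\in\mathscr P_0}\mathbb P\big(|\hat q-q_p(\mathbf x_0)|\ge cN^{-1/(d+2)}\big)\ge\frac14,$$

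$$\text{(iii)}\quad\inf_{\hat F}\sup_{\mathbb P\in\mathscr P_0}\mathbb P\Big(\sup_z|\hat F(z)-F(z)|\ge c\sqrt{\frac{\log N}N}\Big)\ge\frac14.$$

The least favorable laws in Theorem 2 depend on $N$. The next result shows that the exponent cannot be improved for a fixed sequence either.

**THEOREM 3.** *Let $(\hat q_N)$ be any sequence of estimators, and let $0<\delta_N\to0$. There are a law $\mathbb P\in\mathscr P_0$ and a deterministic subsequence of sample sizes along which*

$$\frac{|\hat q_N-q_p(\mathbf x_0)|}{\delta_NN^{-1/(d+2)}}\longrightarrow\infty\qquad\mathbb P\text{-a.s.}$$

Theorems 1 and 2 together give the following.

**COROLLARY 1.** *On both $\mathscr P$ and $\mathscr P_0$, the minimax rate in probability for $q_p$ is $(\log N/N)^{1/(d+2)}$ uniformly on $\Omega_0$, and $N^{-1/(d+2)}$ at $\mathbf x_0$. Under (A1), $q_{p,N}$ attains these rates with $h_K=h_H=(\log N/N)^{1/(2d+4)}$ and $h_K=h_H=N^{-1/(2d+4)}$, respectively.*

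**REMARK 1.** Since $1/(d+2)<2/(d+4)$, Theorem 3 shows that the rate (1) fails without the middle term of (2). For $d=1$ the best exponent falls from $2/5$ to $1/3$. The laws of the two separate series are the same in all our examples, so knowing them does not help. Theorem 2(iii) shows that the logarithm in Proposition 1 is necessary, although under (A7) the dfs of $\mathbf X$ and of $Y$ are each estimated uniformly at rate $N^{-1/2}$.

For the usual kind of associated sequence, the pointwise loss does not occur when the two series have finite range.

**PROPOSITION 2.** *Suppose that all coordinates of all $Z_i$ are nondecreasing functions of one sequence of independent real variables. Suppose that $(\mathbf X_i)$ and $(Y_i)$ are each $m$-dependent, $m\ge0$. Then for every bounded measurable $\phi$,*

$$\operatorname{var}\sum_{i=1}^N\phi(Z_i)\le2(m+1)N\operatorname{var}\phi(Z_1).$$

*Under (A1), (A4) and (A5), the bound of Theorem 1(ii) then holds with $h_K^d$ in place of $h_K^{2d}$, and $C$ depending also on $m$.*

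**REMARK 2.** The simulation models of [ADJOUDJ and TATACHAK] have this form, with $m=1$. In contrast, apply Theorem 3 to $q_{p,N}(\mathbf x_0)$ with $h_K=h_H=N^{-1/(d+4)}$ and $\delta_N=1/\log N$. By Proposition 2, the resulting associated sequence is not a nondecreasing function of independent variables.

## 3. A synthetic data model

In the model below, slowly varying hidden variables perturb the joint law of $(\mathbf X_i,Y_i)$ without changing its two marginals, so neither series alone reveals them. These perturbations are not monotone. Association is restored by a weak positive correlation between the two series, spread over many lags.

### 3.1. The perturbations

Let $I=[-\frac18,\frac18]$. Fix the following objects.

- An even $C^\infty$ density $w\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac14,\frac14]$. Its df is $W$, and $w_d=w^{\otimes d}$.
- A $C^\infty$ function $\chi:\mathbb R\to[0,1]$, supported in $[-\frac14,\frac14]$ and equal to $1$ on $I$.
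- A number $\kappa\in(0,\frac1{16}]$ with $\kappa\|\chi'\|_\infty\le\frac14$, and the function $s(\mathbf x)=\kappa(x^1+\dots+x^d)/d$.
- The densities $\beta^\pm(y)=32w(32y\mp3)$, supported in $\pm[\frac1{16},\frac18]$, and the constant $A=32^d$.

A *chain* of length $M\ge1$ consists of $C^\infty$ densities $\alpha_0,\dots,\alpha_M$ supported in $I^d$ and $\beta_0,\dots,\beta_M$ supported in $I$, with $\alpha_0=(\beta^-)^{\otimes d}$ and $\beta_M=\beta^+$. The supports must be ordered: every point of $\operatorname{supp}\alpha_{m-1}$ is $\le$ every point of $\operatorname{supp}\alpha_m$, and likewise for the $\beta_m$. Define

$$\lambda_X=\sum_{m=1}^M(\alpha_m-\alpha_{m-1})\otimes\frac{\beta_m+\beta_{m-1}}2,\qquad\lambda_X^0=(\alpha_M-\alpha_0)\otimes\beta_M,$$

$$\lambda_Y=\sum_{m=1}^M\frac{\alpha_m+\alpha_{m-1}}2\otimes(\beta_m-\beta_{m-1}),\qquad\lambda_Y^0=\alpha_0\otimes(\beta_M-\beta_0).$$

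Both $\lambda_X+\lambda_Y$ and $\lambda_X^0+\lambda_Y^0$ equal $\alpha_M\otimes\beta_M-\alpha_0\otimes\beta_0$. We may therefore put

$$\mu_0=\lambda_Y-\lambda_Y^0=\lambda_X^0-\lambda_X,\qquad\mu_m=(\alpha_m-\alpha_{m-1})\otimes(\beta_m-\beta_{m-1})\quad(1\le m\le M).\tag{3}$$

Each of $\mu_0,\dots,\mu_M$ integrates to zero in $\mathbf x$ for fixed $y$, and in $y$ for fixed $\mathbf x$. With $\psi_m(y)=\int_{-\infty}^y(\beta_{m-1}-\beta_m)\in[0,1]$, we have

$$\bar\mu_0=-\sum_{m=1}^M\Big(\frac{\alpha_m+\alpha_{m-1}}2-\alpha_0\Big)\otimes\psi_m,\qquad\bar\mu_m=-(\alpha_m-\alpha_{m-1})\otimes\psi_m\quad(m\ge1).\tag{4}$$

A *layer* is a chain together with an integer $J\ge1$, numbers $\sigma>0$ and $B\ge1$, and a parameter $\vartheta\in[0,1]^M$. With $T=\tanh$, its perturbation at $\theta=(\theta_0,\dots,\theta_M)\in\mathbb R^{M+1}$ is

$$\nu_\theta=\frac{\sigma B}{2A}\Big[T\Big(\frac{\theta_0}B\Big)\mu_0+\frac16T'\Big(\frac{\theta_0}B\Big)\sum_{m=1}^MT\Big(\frac{\theta_m}B\Big)\mu_m\Big].\tag{5}$$

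A finite or countable family of layers, indexed by $n$, is *admissible* if

$$\sum_n\sigma_n^2J_n\le\frac16,\qquad\sum_n\sup_\theta|\bar\nu_{n,\theta}|_1\le\frac\kappa d.\tag{6}$$

### 3.2. Generating the data

Fix an admissible family.

**Step 1: the hidden process.** From iid standard normal variables $\varepsilon_{l,n,m}$, form

$$\theta_{i,n,m}=B_n\vartheta_{n,m}+J_n^{-1/2}\sum_{l=i}^{i+J_n-1}\varepsilon_{l,n,m},\qquad0\le m\le M_n,\tag{7}$$

where $\vartheta_{n,0}=0$. As sequences in $i$, these are independent for different $(n,m)$ and have autocovariance $\rho_n(j)=(1-|j|/J_n)_+$.

The Fejér kernel $\hat\rho_n(t)=\sum_j\rho_n(j)\cos(jt)$ takes values in $[0,J_n]$. By (6), $S=\sum_n\sigma_n^2\hat\rho_n$ takes values in $[0,\frac16]$. Hence

$$\frac1{2\pi}\begin{pmatrix}1-S&5S\\5S&1-S\end{pmatrix}$$

is positive semidefinite. Let $(\xi_i',\zeta_i')$ be a centered stationary Gaussian sequence with this spectral density, independent of the $\varepsilon$'s. Put

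$$\xi_i=\xi_i'+\sum_n\sigma_n\theta_{i,n,0},\qquad\zeta_i=\zeta_i'-\sum_n\sigma_n\theta_{i,n,0}.$$

Then $(\xi_i)$ is iid standard normal, and so is $(\zeta_i)$. Moreover,

$$\operatorname{cov}(\xi_i,\zeta_j)=4\sum_n\sigma_n^2\rho_n(i-j),\qquad\operatorname{cov}(\xi_i,\theta_{j,n,0})=-\operatorname{cov}(\zeta_i,\theta_{j,n,0})=\sigma_n\rho_n(i-j).\tag{8}$$

Write $G_i=(\xi_i,\zeta_i,(\theta_{i,n})_n)$.

**Step 2: the observations.** Let $\Lambda(t)=1/(1+e^{-t})$, and define probabilities

$$\pi_0=\Lambda',\qquad\pi_1=\Lambda-\Lambda'/2,\qquad\pi_{-1}=1-\Lambda-\Lambda'/2.$$

Given the hidden process, and independently for each $i$, draw the following independent variables:

- labels $R,R'\in\{-1,0,1\}$, with probabilities $\pi_r(\xi_i)$ and $\pi_r(\zeta_i)$ respectively;
- $\mathbf X'$ with density $w_d$, and $Y'$ with density $w$;
- a pair $(\mathbf X^0,Y^0)$ with density

$$g(\mathbf x,y)=w_d(\mathbf x)\big(w(y)-s(\mathbf x)\chi'(y)\big)+\nu(\mathbf x,y),\qquad\nu=\sum_n\nu_{n,\theta_{i,n}}.\tag{9}$$

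Lemma 2 below checks that $g$ is a density. Finally, set

$$\mathbf X_i=\begin{cases}\mathbf X^0&\text{if }R=0,\\2R\mathbf 1+\mathbf X'&\text{otherwise,}\end{cases}\qquad Y_i=\begin{cases}Y^0&\text{if }R'=0,\\2R'+Y'&\text{otherwise.}\end{cases}\tag{10}$$

**PROPOSITION 3.** *For every admissible family, the sequence (10) is strictly stationary, is associated, and satisfies (A7). The laws of $(\mathbf X_i)$ and of $(Y_i)$ do not depend on the family.*

## 4. Auxiliary results and proofs

The first lemma uses the familiar principle that positive dependence increases sums in convex order; see for instance [DENUIT et al. 2001].

**LEMMA 1.** *For $z\in[-\infty,\infty]^{d+1}$, let $D=N(\mathbb F_N(z)-F(z))$ and*

$$D_k=\sum_{i=1}^N\big(\mathbb 1_{\{Z_i^k\le z^k\}}-\mathbb P(Z_i^k\le z^k)\big).$$

*Then $\|D\|_\ell\le\sum_{k=1}^{d+1}\|D_k\|_\ell$ for every $\ell\ge2$.*

### 4.1. Proof of Lemma 1

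On $\{0,1\}^{d+1}$, the functions $\prod_kb_k$ and $\sum_kb_k-\prod_kb_k$ are nondecreasing. Hence $D$ and $D'=\sum_kD_k-D$ are nonincreasing functions of the sample, and $\mathbb ED'=0$. For $\varphi(t)=|t|^\ell$, convexity and association give

$$\mathbb E\varphi(D+D')\ge\mathbb E\varphi(D)+\operatorname{cov}(\varphi'(D),D')\ge\mathbb E\varphi(D).$$

Minkowski's inequality completes the proof. □

### 4.2. Proof of Proposition 1

We use a special case of Theorem 1 of [DOUKHAN and NEUMANN 2007]. Let $V_i$ be centered variables with $|V_i|\le1$. Suppose that for all $i_1\le\dots\le i_a\le j_1\le\dots\le j_b$,

$$|\operatorname{cov}(V_{i_1}\cdots V_{i_a},V_{j_1}\cdots V_{j_b})|\le C_1ab\,e^{-c_1(j_1-i_a)}.\tag{11}$$

Then, with $C$ depending only on $c_1$ and $C_1$,

$$\mathbb P\Big(\Big|\sum_{i\le N}V_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{C(N+t^{5/3})}\Big).\tag{12}$$

Take for $V_i$ the summands of $D_k$, which are associated. The function $(t,t')\mapsto\operatorname{cov}(\mathbb 1_{\{Z_i^k\le t\}},\mathbb 1_{\{Z_j^k\le t'\}})$ is nonnegative and $L$-Lipschitz in each variable. By Hoeffding's identity its integral is $\operatorname{cov}(Z_i^k,Z_j^k)$. This yields the bound of [BAGAI and PRAKASA RAO 1991],

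$$\operatorname{cov}(V_i,V_j)\le C\operatorname{cov}(Z_i^k,Z_j^k)^{1/3}\le Ce^{-\tau|i-j|/3}\qquad(i\ne j).$$

For associated variables and Lipschitz functions $\phi,\phi'$, Theorem 1.5.3 of [BULINSKI and SHASHKIN 2007] states that

$$|\operatorname{cov}(\phi(V),\phi'(V))|\le\sum_{i,j}\operatorname{Lip}_i(\phi)\operatorname{Lip}_j(\phi')\operatorname{cov}(V_i,V_j).$$

Applied to products of variables in $[-1,1]$, this gives (11).

Integrating (12) and using Lemma 1, we obtain $\|D\|_\ell\le C(\sqrt{N\ell}+\ell^3)$, uniformly in $z$. The case $\ell=2$ is the first assertion. With $\ell=(d+3)\log N$, Markov's inequality gives

$$\mathbb P\big(|D|>C\sqrt{N\log N}\big)\le N^{-d-3}.$$

Apply this at the $(N+1)^{d+1}$ points whose coordinates are marginal quantiles of orders $0,1/N,\dots,1$, the extreme ones being $\mp\infty$. By monotonicity, $\sup|\mathbb F_N-F|$ exceeds its maximum over these points by at most $(d+1)/N$. □

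### 4.3. Proof of Theorem 1

We integrate by parts, as in [NADARAYA 1965]. Since $K(t)=\int\mathbb 1_{\{u\le t\}}\,dK(u)$,

$$F_{1,N}(\mathbf x,y)=h_K^{-d}\int\mathbb F_N(\mathbf x-h_K\mathbf u,\,y-h_Ht)\,dK(u^1)\cdots dK(u^d)\,dH(t).$$

The integrating measure has finite total variation, and $y=\infty$ gives $v_N$. On the other hand,

$$\mathbb EF_{1,N}(\mathbf x,y)=\int K_d(\mathbf u)F_1(\mathbf x-h_K\mathbf u,\,y-h_Ht)\,d\mathbf u\,dH(t).$$

By Taylor's formula, (A1) and (A4), this differs from $F_1(\mathbf x,y)$ by at most $C(h_K^2+h_H^2)$. Likewise $|\mathbb Ev_N-v|\le Ch_K^2$.

Put $\Delta_N=|F_{1,N}-F_1|+|v_N-v|$. Proposition 1 now gives

$$\mathbb P(\sup\Delta_N>C\epsilon_N)\le\frac C{N^2},\qquad\mathbb E\Delta_N(\mathbf x,y)^2\le C\Big(\frac1{Nh_K^{2d}}+h_K^4+h_H^4\Big).\tag{13}$$

For $\mathbf x\in\Omega_0$ we have

$$|F_N(y|\mathbf x)-F(y|\mathbf x)|\le2\Delta_N(\mathbf x,y)/\gamma.\tag{14}$$

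Indeed, this is trivial if $\Delta_N>\gamma/2$. Otherwise $v_N\ge\gamma/2$, and the left side is at most $\Delta_N/v_N$.

Let $0<\delta\le\gamma$. By (A5), $F(q_p(\mathbf x)+\delta|\mathbf x)\ge p+\gamma\delta$ and $F(q_p(\mathbf x)-\delta|\mathbf x)\le p-\gamma\delta$. Since $F_N(\cdot|\mathbf x)$ is nondecreasing, (14) shows that

$$|q_{p,N}(\mathbf x)-q_p(\mathbf x)|>\delta\quad\Longrightarrow\quad\max_\pm\Delta_N(\mathbf x,q_p(\mathbf x)\pm\delta)\ge\gamma^2\delta/2.\tag{15}$$

Part (i) follows from (13)–(15), with $\delta$ a large multiple of $\epsilon_N$, and the Borel–Cantelli lemma. Part (ii) follows from (13), (15) and Markov's inequality. □

We turn to the model of Section 3. Let $P_G$ be the law of $Z_i$ given $G_i=G=(\xi,\zeta,(\theta_n)_n)$, and put $\Pi=\pi_0(\xi)\pi_0(\zeta)$. For a signed density $\mu$, write $\mu(\phi)=\int\phi\mu$.

**LEMMA 2.** *Assume (6).*

*(a) The function $g$ in (9) is a density with marginals $w_d$ and $w$. It satisfies $g\le2$, and $g\ge\frac12$ on $I^d\times[-\frac14,\frac14]$. The law $P_G$ is associated. Its $\mathbf X$-marginal depends only on $\xi$, and its $Y$-marginal only on $\zeta$.*

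*(b) Let $\phi$ be bounded and nondecreasing, and let $\Phi(G)=\int\phi\,dP_G$. Fix a layer and omit its index. Then $a=\partial_\xi\Phi$, $b=\partial_\zeta\Phi$ and $\omega_m=\sigma^{-1}\partial_{\theta_m}\Phi$ satisfy, at every $G$,*

$$a\ge0,\qquad b\ge0,\qquad\sum_{m=1}^M|\omega_m|\le\min(a-\omega_0,\ b+\omega_0).\tag{16}$$

### 4.4. Proof of Lemma 2

(a) The marginals are as stated because $s$ is odd, $\int\chi'=0$, and $\nu$ has zero marginals. On $[-1,1]^{d+1}$ we have $|s\chi'|\le\frac14$, and $|\nu|=|\partial_y\bar\nu|\le\frac1{16}$ by (6). Also, $\chi'$ vanishes outside $[-\frac14,\frac14]$, while $\nu$ and $\bar\nu$ vanish outside $I^{d+1}$. This gives $g\ge0$ and the two stated bounds.

The conditional df of $Y^0$ given $\mathbf X^0=\mathbf x$ is

$$W(y)-s(\mathbf x)\chi(y)+\bar\nu(\mathbf x,y).\tag{17}$$

Its derivative in $x^k$ is $-\kappa\chi(y)/d+\partial_{x^k}\bar\nu$, which is nonpositive by (6). By the quantile transform, $Y^0$ can be realized as a nondecreasing function of $\mathbf X^0$ and an independent uniform variable.

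The coordinates of $\mathbf X^0$ are independent, and (10) is nondecreasing in $R,R',\mathbf X^0,Y^0,\mathbf X',Y'$. Thus $P_G$ is a nondecreasing image of independent variables, and so is associated [ESARY et al. 1967]. The assertion about its marginals follows from (10).

(b) Let $\phi_{rr'}$ be the mean of $\phi$ given $R=r$ and $R'=r'$. It is nondecreasing in $r$ and $r'$, and $\Phi=\sum_{r,r'}\pi_r(\xi)\pi_{r'}(\zeta)\phi_{rr'}$. Since $|\Lambda''|\le\Lambda'$, we have $\pi_1'\ge\pi_0/2$ and $-\pi_{-1}'\ge\pi_0/2$. Therefore

$$a=\sum_{r'}\pi_{r'}(\zeta)\big[\pi_1'(\xi)(\phi_{1,r'}-\phi_{0,r'})-\pi_{-1}'(\xi)(\phi_{0,r'}-\phi_{-1,r'})\big]\ge\frac\Pi2(\phi_{1,0}-\phi_{-1,0}).$$

Monotonicity of $\phi$ and the bound $\beta_M\le Aw$ give

$$\phi_{1,0}-\phi_{-1,0}\ge\int[\phi(\mathbf 1,y)-\phi(-\mathbf 1,y)]\,w(y)\,dy\ge\frac{\lambda_X^0(\phi)}A\ge0.$$

The same argument applies to $b$, using $\alpha_0\le Aw_d$. Put $\Pi^*=\Pi\,T'(\theta_0/B)/(2A)$. As $0<T'\le1$, we obtain

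$$a\ge\Pi^*\lambda_X^0(\phi)\ge0,\qquad b\ge\Pi^*\lambda_Y^0(\phi)\ge0.\tag{18}$$

Let $E=\sum_{m\ge1}|\mu_m(\phi)|$. Because the supports are ordered, the integrals of $\phi$ against $(\alpha_m-\alpha_{m-1})\otimes\beta_m$ and $(\alpha_m-\alpha_{m-1})\otimes\beta_{m-1}$ are nonnegative. Their difference is $\mu_m(\phi)$, and their average is the $m$-th term of $\lambda_X(\phi)$. Hence $E\le2\lambda_X(\phi)$. In the same way, $E\le2\lambda_Y(\phi)$.

Now $\Phi$ depends on $\theta$ only through the term $\Pi\,\nu_\theta(\phi)$. Differentiating (5), and using $|T|\le1$ and $|T''|\le2T'$, we find

$$|\omega_0-\Pi^*\mu_0(\phi)|\le\frac{\Pi^*E}3,\qquad\sum_{m\ge1}|\omega_m|\le\frac{\Pi^*E}6.$$

Together with (18) and the two expressions for $\mu_0$ in (3), this gives

$$a-\omega_0\ge\Pi^*\Big(\lambda_X(\phi)-\frac E3\Big)\ge\frac{\Pi^*E}6,\qquad b+\omega_0\ge\Pi^*\Big(\lambda_Y(\phi)-\frac E3\Big)\ge\frac{\Pi^*E}6.$$

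This proves (16). □

### 4.5. Proof of Proposition 3

Stationarity is inherited from $(G_i)$. Given the hidden process, the $\mathbf X_i$ are independent, with densities $\sum_r\pi_r(\xi_i)w_d(\cdot-2r\mathbf 1)$. Since the $\xi_i$ are iid standard normal, the $\mathbf X_i$ are iid with a fixed law. The same holds for the $Y_i$.

It remains to prove association. We may retain only finitely many layers in the sum (9), leaving the hidden process unchanged. Indeed, by (6) the finite-dimensional laws converge in total variation as more layers are retained, and association passes to the limit. Lemma 2 applies to the truncated model, with $\omega=0$ for each discarded layer.

Let $\phi,\phi'$ be bounded nondecreasing functions of $(Z_1,\dots,Z_N)$. Let $\Phi(\mathbf G),\Phi'(\mathbf G)$ be their conditional means, where $\mathbf G$ is the finite Gaussian vector of relevant hidden variables. Given $\mathbf G$, the sample consists of independent associated vectors, so it is associated. Hence

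$$\operatorname{cov}(\phi,\phi')\ge\operatorname{cov}(\Phi(\mathbf G),\Phi'(\mathbf G)).$$

The functions $\Phi,\Phi'$ are bounded and smooth, with bounded gradients. Let $\Sigma$ be the covariance matrix of $\mathbf G$. The Gaussian covariance identity [HOUDRÉ et al. 1998] states that

$$\operatorname{cov}(\Phi(\mathbf G),\Phi'(\mathbf G))=\int_0^1\mathbb E\big[\nabla\Phi(\mathbf G)^\top\Sigma\,\nabla\Phi'(\mathbf G^t)\big]\,dt,\tag{19}$$

where $\mathbf G^t$ is a copy of $\mathbf G$, jointly Gaussian with it, with cross-covariance $t\Sigma$.

Integrating $\phi$ over all sites other than $i$ leaves a bounded nondecreasing function of $Z_i$. By Lemma 2(b), the derivatives $(a_i,b_i,\omega_{i,n})$ of $\Phi$ at site $i$ therefore satisfy (16), for every layer $n$ and at every point. So do the derivatives $(a_j',b_j',\omega_{j,n}')$ of $\Phi'$. By (7) and (8), the quantity inside the expectation in (19) equals

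$$\sum_i(a_ia_i'+b_ib_i')+\sum_n\sigma_n^2\sum_{i,j}\rho_n(i-j)\,Q(a_i,b_i,\omega_{i,n};\,a_j',b_j',\omega_{j,n}'),$$

where

$$Q=4(ab'+ba')+(a-b)\omega_0'+(a'-b')\omega_0+\sum_{m\ge0}\omega_m\omega_m'.$$

Rearranging,

$$Q=3\big[ab'+ba'+\omega_0\omega_0'\big]+\Big[(a-\omega_0)(b'+\omega_0')+(b+\omega_0)(a'-\omega_0')+\sum_{m\ge1}\omega_m\omega_m'\Big].$$

By (16), $-b\le\omega_0\le a$ and $-b'\le\omega_0'\le a'$, so the first bracket is nonnegative. In the second bracket, each of the first two terms is at least $\sum_{m\ge1}|\omega_m|\cdot\sum_{m\ge1}|\omega_m'|$, so that bracket is nonnegative too. Thus $Q\ge0$, and (19) is nonnegative. □

In the next lemma, $c$ and $C$ depend only on $d$ and the fixed objects of Section 3.1.

**LEMMA 3.** *Consider an admissible family.*

*(a) There are numbers $p_{00}\in[c,1]$ and $e_n\in[c\sigma_nB_n,\sigma_nB_n]$, functions $t_n$ with $t_n(0)=0$ and $c\le t_n'\le1$ on $[0,1]$, and a smooth density $f_0$ with $|f_0|_2+|\bar f_0|_2\le C$. None of these depends on $\vartheta$, and*

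$$f=f_0+\sum_ne_n\sum_{m\ge1}t_n(\vartheta_{n,m})\mu_{n,m}.\tag{20}$$

*On $I^{d+1}$,*

$$F_1(\mathbf x,y)-\frac{v(\mathbf x)}2=p_{00}(y-s(\mathbf x))-\sum_ne_n\sum_{m\ge1}t_n(\vartheta_{n,m})(\alpha_{n,m}-\alpha_{n,m-1})(\mathbf x)\,\psi_{n,m}(y).\tag{21}$$

*(b) For $\mathbf x\in I^d$, the median $q_{1/2}(\mathbf x)$ is the unique zero in $I$ of (21). Let $p=\frac12$, $\Omega_0\subset I^d$, $L\ge C$ and $\gamma\le c$. Then the law of the sequence belongs to $\mathscr P_0$, provided that $f$ and $F_1$ are $C^2$ and $|F_1|_2\le L$.*

*(c) Suppose $\vartheta$ and $\vartheta'$ differ only in layer $n$, and $N\le J_n$. Then the Kullback–Leibler divergence between the two laws of $(Z_1,\dots,Z_N)$ is at most $B_n^2\sum_m(\vartheta_{n,m}-\vartheta_{n,m}')^2$.*

### 4.6. Proof of Lemma 3

(a) Put $p_{rr'}=\mathbb E[\pi_r(\xi)\pi_{r'}(\zeta)]$, omitting the time index. Averaging the density of $P_G$ gives $f=f_0+\mathbb E[\Pi\nu]$, where

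$$f_0(\mathbf x,y)=\sum_{r,r'}p_{rr'}w_d(\mathbf x-2r\mathbf 1)w(y-2r')-p_{00}w_d(\mathbf x)s(\mathbf x)\chi'(y).$$

The vector $(\xi,\zeta,\theta_{n,0})$ is centered Gaussian, $\pi_0$ is even and $T$ is odd. Hence the coefficient of $\mu_{n,0}$ in $\mathbb E[\Pi\nu]$ vanishes. For $m\ge1$, $\theta_{n,m}$ is independent of this vector. So (20) holds with

$$e_n=\frac{\sigma_nB_n}{12A}\,\mathbb E\big[\Pi\,T'(\theta_{n,0}/B_n)\big],\qquad t_n(u)=\mathbb E\,T(u+\varepsilon/B_n),$$

where $\varepsilon$ is standard normal.

With probability at least $\frac14$, all of $|\xi|,|\zeta|,|\theta_{n,0}|$ are at most $2$. This gives the lower bounds on $p_{00}$ and $e_n$. Also $t_n'\ge T'(2)\,\mathbb P(|\varepsilon|\le1)$ on $[0,1]$.

Since $\pi_1(-t)=\pi_{-1}(t)$, we have $p_{0,1}=p_{0,-1}$. Thus $v=p_{00}+2p_{0,-1}$ on $I^d$. By (17), on $I^{d+1}$,

$$F_1(\mathbf x,y)=p_{0,-1}+p_{00}\big(\tfrac12+y-s(\mathbf x)\big)+\mathbb E[\Pi\bar\nu(\mathbf x,y)].$$

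Together with (4), this is (21).

(b) The right side of (21) is negative at $y=-\frac18$ and positive at $y=\frac18$, where all $\psi_{n,m}$ vanish. On $I^d\times[-\frac14,\frac14]$ we have $f=\mathbb E[\Pi g]\ge p_{00}/2$ and $p_{00}\le v\le1$. This proves the statement about the median, and (A5).

The density of $P_G$ is at most $2$. So $f\le2$ and, by conditional independence, the density of $(Z_i,Z_j)$ is at most $4$. The densities of $\mathbf X_1$ and $Y_1$ are fixed, smooth and compactly supported. Proposition 3 gives the remaining requirements.

(c) Changing $\vartheta_{n,m}$ by $u$ has the same effect on $(\theta_{i,n,m})_{i\le N}$ as shifting the $N+J_n-1$ relevant variables $\varepsilon_{l,n,m}$ by $B_nu/\sqrt{J_n}$. This shift has divergence

$$\frac{(N+J_n-1)B_n^2u^2}{2J_n}\le B_n^2u^2.$$

For $m\ge1$ these variables enter no other hidden coordinate. Sum over $m$ and apply the data processing inequality. □

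### 4.7. Proof of Theorem 2

**Reductions.** By translating and dilating the covariates, we may assume that $\mathbf x_0=0$ and $[0,\varrho]^d\subset\Omega_0\subset I^d$, for some $\varrho\in(0,\frac1{16}]$.

We may also assume $p=\frac12$. If $p<\frac12$, replace each $Y_i$, independently with probability $1-2p$, by $4+Y_i''$, where the $Y_i''$ are new iid variables with density $w$. If $p>\frac12$, replace it with probability $2p-1$ by $-4+Y_i''$. Since $|Y_i|\le3$, this is a nondecreasing operation on the sequence and on new independent variables. It therefore preserves association, and it preserves (A7).

The operation turns the conditional median into the conditional $p$-quantile. It preserves (A4)–(A6) up to constants and does not increase divergences. It multiplies the differences between our joint dfs by $2\min(p,1-p)$.

**Proof of (i).** Use one layer, with

$$J=N,\qquad\sigma=(6N)^{-1/2},\qquad B^2=\frac{\log N}{16(d+2)},\qquad h=(\sigma B)^{1/(d+2)},\qquad M=\Big\lfloor\frac\varrho{2h}\Big\rfloor.$$

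Put $u_m=2(m-1)h$. In addition to the prescribed $\alpha_0$ and $\beta_M$, take

$$\alpha_m(\mathbf x)=h^{-d}w_d\Big(\frac{\mathbf x-u_m\mathbf 1}h\Big)\quad(1\le m\le M),\qquad\beta_m(y)=\frac1{\kappa h}w\Big(\frac{y-\kappa(u_m+h)}{\kappa h}\Big)\quad(0\le m<M).$$

Their supports lie in $[u_m-h,u_m+h]^d$ and $[\kappa u_m,\kappa u_{m+1}]$. For large $N$ this is a chain, and $B\ge1$.

Each $y$ lies in the supports of at most three of the $\psi_m$. So (4) and (5) give

$$\sup_\theta|\bar\nu_\theta|_1\le C\sigma Bh^{-d-1}=Ch,$$

and (6) holds for large $N$.

For $1\le m\le M$, let $\mathbb P_m$ be the law for which $\vartheta$ is the $m$-th unit vector. Write $q^{(m)}$ for its conditional median. By (20) its density is smooth and $|F_1|_2\le C+C\sigma Bh^{-d-2}\le C$. Hence $\mathbb P_m\in\mathscr P_0$.

At the point $\mathbf x_m=u_m\mathbf 1\in\Omega_0$ we have

$$s(\mathbf x_m)=\kappa u_m,\qquad\psi_m(\kappa u_m)=1,\qquad\alpha_{m'}(\mathbf x_m)=h^{-d}\mathbb 1_{\{m'=m\}}.$$

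Under $\mathbb P_m$, the value of (21) at $(\mathbf x_m,\kappa u_m)$ is therefore at most $-c\sigma Bh^{-d}=-ch^2$. Under $\mathbb P_{m'}$, $m'\ne m$, it is nonnegative. Since $\partial_yF_1=f\le2$, it follows that

$$q^{(m)}(\mathbf x_m)\ge\kappa u_m+ch^2,\qquad q^{(m')}(\mathbf x_m)\le\kappa u_m\quad(m'\ne m).\tag{22}$$

An estimator with uniform error less than $ch^2/2$ thus identifies $m$.

By Lemma 3(c), the pairwise divergences are at most $2B^2$. Fano's inequality [TSYBAKOV 2009, Chapter 2] says that every rule for identifying $m$ then has maximal error probability at least

$$1-\frac{2B^2+\log2}{\log M}.$$

This tends to $\frac34$, because $\log M\sim\log N/(2d+4)$. Since $h^2\ge c(\log N/N)^{1/(d+2)}$, part (i) follows.

**Proof of (iii).** Use the same laws. The integral of $\mu_{m'}$ over the orthant $\{\mathbf x\le(u_m-h)\mathbf 1,\ y\le\kappa u_m\}$ is $\mathbb 1_{\{m'=m\}}$ for $m'\ge1$. By (20), the joint dfs are at mutual uniform distance at least $c\sigma B\ge c\sqrt{\log N/N}$. The same application of Fano's inequality gives (iii).

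**Proof of (ii).** For $h\le\frac1{16}$, define the *short chain of width $h$* by

$$M=1,\qquad\alpha_1(\mathbf x)=h^{-d}w_d(\mathbf x/h),\qquad\beta_0=\beta^-.$$

For this chain $\mu_0=\mu_1/2$, and $\psi_1=1$ on $[-\frac1{16},\frac1{16}]$. Also

$$|\mu_1|_j+|\bar\mu_1|_j\le Ch^{-d-j}\qquad(j=1,2).\tag{23}$$

For an admissible family of short chains of widths $h_n$, equation (21) gives

$$q_{1/2}(0)=\frac1{p_{00}}\sum_ne_nh_n^{-d}\,t_n(\vartheta_n),\tag{24}$$

provided that the right side is at most $\frac1{16}$.

Take one short chain, with $J=N$, $B=1$ and $\sigma=h^{d+2}=(6N)^{-1/2}$. For large $N$, (23) shows that it is admissible and that the laws with $\vartheta=0$ and $\vartheta=\frac12$ lie in $\mathscr P_0$. By (24), their medians at $0$ differ by at least $ch^2\ge cN^{-1/(d+2)}$.

The divergence between the two sample laws is at most $\frac14$. By Pinsker's inequality their total variation distance is at most $\frac12$. Every test between them therefore has maximal error probability at least $\frac14$, which proves (ii). □

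### 4.8. Proof of Theorem 3

We superpose perturbations at many scales, a standard device for lower bounds at a fixed law; compare [BIRGÉ 1986]. Make the same reductions as in Section 4.7.

Choose $N_1<N_2<\cdots$ with $N_1$ large and $\delta_{N_n}\le16^{-n}$. Let layer $n\ge1$ be a short chain with

$$h_n=(6N_n)^{-1/(2d+4)},\qquad J_n=N_n,\qquad B_n=1,\qquad\sigma_n=2^{-n}h_n^{d+2}.$$

Then $\sigma_n^2J_n=4^{-n}/6$, and $\sup_\theta|\bar\nu_{n,\theta}|_1\le C2^{-n}h_n$ by (23). So the family is admissible.

By (23), the series (20) and the corresponding series for $F_1$ converge in $C^2$, with norms at most $C$. Hence $\mathbb P_\vartheta\in\mathscr P_0$ for every $\vartheta$. Formula (24) applies, since its right side is at most $Ch_1^2$. Writing $q_\vartheta$ for the median at $0$, we get

$$\frac{\partial q_\vartheta}{\partial\vartheta_n}\ge c\,2^{-n}h_n^2.\tag{25}$$

Draw the $\vartheta_n$ independently, with $\vartheta_n$ uniform on $[0,2^{-n}]$, and then draw the sequence from $\mathbb P_\vartheta$. Consider the events

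$$\mathcal E_n=\big\{|\hat q_{N_n}-q_\vartheta|\le8^{-n}h_n^2\big\}.$$

Fix $n$ and condition on the other coordinates of $\vartheta$. By Lemma 3(c) and Pinsker's inequality, the law of $(Z_1,\dots,Z_{N_n})$ is within total variation distance $2^{-n}$ of its law at $\vartheta_n=0$.

Replace it by the latter law, so that $\hat q_{N_n}$ becomes independent of $\vartheta_n$. For each value of $\hat q_{N_n}$, (25) shows that the set of $\vartheta_n$ for which $\mathcal E_n$ holds has length at most $C4^{-n}$. Its prior probability is therefore at most $C2^{-n}$. Undoing the replacement, we find that $\mathcal E_n$ has probability at most $C2^{-n}$.

By the Borel–Cantelli lemma and Fubini's theorem, there is a $\vartheta$ such that, $\mathbb P_\vartheta$-almost surely, only finitely many $\mathcal E_n$ occur. For this law, almost surely and for all large $n$,

$$\frac{|\hat q_{N_n}-q_\vartheta|}{\delta_{N_n}N_n^{-1/(d+2)}}\ge6^{-1/(d+2)}\,2^n.\qquad\square$$

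### 4.9. Proof of Proposition 2

The proof rests on the equality case of Harris' inequality, which [KAHN 2022] also uses. Let $U_1,U_2,\dots$ be the independent variables. Say that $l$ *acts on* a coordinate $V$ of some $Z_i$ if replacing $U_l$ by an independent copy $U_l'$ changes $V$ with positive probability.

Write $V^{(l)}$ for the new value, and let $g_V(U_l)=\mathbb E[V|U_l]$, with $g_V$ nondecreasing. By monotonicity, $V-V^{(l)}$ has constant sign given $(U_l,U_l')$. Therefore

$$\mathbb E|V-V^{(l)}|=\mathbb E|g_V(U_l)-g_V(U_l')|.$$

So $g_V(U_l)$ is not almost surely constant when $l$ acts on $V$. If $l$ acts on both $V$ and $\tilde V$, then association conditional on $U_l$ gives

$$\operatorname{cov}(V,\tilde V)\ge\operatorname{cov}\big(g_V(U_l),g_{\tilde V}(U_l)\big)>0.$$

The last inequality holds because two nonconstant nondecreasing functions of one real variable are strictly positively correlated. By $m$-dependence, each $l$ acts on at most $m+1$ of the $\mathbf X_i$ and at most $m+1$ of the $Y_i$.

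Let $\mathcal D_l=\mathbb E[\,\cdot\,|U_1,\dots,U_l]-\mathbb E[\,\cdot\,|U_1,\dots,U_{l-1}]$. Then $\mathcal D_l\phi(Z_i)=0$ unless $l$ acts on a coordinate of $Z_i$. Orthogonality and the Cauchy–Schwarz inequality give

$$\operatorname{var}\sum_i\phi(Z_i)=\sum_l\mathbb E\Big(\sum_i\mathcal D_l\phi(Z_i)\Big)^2\le2(m+1)\sum_{i,l}\mathbb E\big(\mathcal D_l\phi(Z_i)\big)^2=2(m+1)N\operatorname{var}\phi(Z_1).$$

Since $K$ and $v$ are bounded, the variances of $F_{1,N}$ and $v_N$ are at most $C/(Nh_K^d)$. The second bound in (13) then holds with $h_K^d$ in place of $h_K^{2d}$, and (15) completes the proof. □

## Bibliography

ADJOUDJ L., TATACHAK A., *Some properties of a kernel conditional quantile estimator for associated data.*

BAGAI I., PRAKASA RAO B.L.S., Estimation of the survival function for stationary associated processes. *Statist. Probab. Lett.* 12 (1991): 385–391.

BAGAI I., PRAKASA RAO B.L.S., Kernel-type density and failure rate estimation for associated sequences. *Ann. Inst. Statist. Math.* 47 (1995): 253–266.

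BIRGÉ L., On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71 (1986): 271–291.

BULINSKI A., SHASHKIN A., *Limit Theorems for Associated Random Fields and Related Systems.* World Scientific, 2007.

DENUIT M., DHAENE J., RIBAS C., Does positive dependence between individual risks increase stop-loss premiums? *Insurance Math. Econom.* 28 (2001): 305–308.

DOUKHAN P., NEUMANN M., Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Process. Appl.* 117 (2007): 878–903.

ESARY J., PROSCHAN F., WALKUP D., Association of random variables, with applications. *Ann. Math. Statist.* 38 (1967): 1466–1474.

GLADKOV N., A strong FKG inequality for multiple events. *Bull. London Math. Soc.* 56 (2024).

HOUDRÉ C., PÉREZ-ABREU V., SURGAILIS D., Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4 (1998): 651–668.

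KAHN J., A note on positive association. arXiv:2210.08653, 2022.

MASRY E., Multivariate probability density estimation for associated processes: strong consistency and rates. *Statist. Probab. Lett.* 58 (2002): 205–219.

NADARAYA E.A., On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* 10 (1965): 186–190.

NEWMAN C.M., Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes 5 (1984): 127–140.

PITT L.D., Positively correlated normal variables are associated. *Ann. Probab.* 10 (1982): 496–499.

RAGACHE N., WINTENBERGER O., Convergence rates for density estimators of weakly dependent time series. arXiv:math/0603254, 2006.

STONE C.J., Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10 (1982): 1040–1053.

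TSYBAKOV A.B., *Introduction to Nonparametric Estimation.* Springer, 2009.
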